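# Greedy training makes iterative neural networks nearly Bayes optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative neural networks (INNs) such as BCD-Net and Momentum-Net alternate image refining networks with model-based image reconstruction (MBIR) steps. They are trained greedily, by one least-squares regression per iteration. Their existing theory assumes regularity of the trained refiners and does not say how accurate the result is. This paper shows that the regression loss alone controls both stability and accuracy. For every compactly supported prior and every family of forward operators with restricted condition number below 2, the mean squared error of a greedily trained INN decays geometrically to within a constant factor of the Bayes risk at a proportionally larger noise level. The benchmark knows the forward operator, whereas the refiners never receive it. For the error averaged over iterations, both factors tend to 1 for nearly isometric operators and strong regularization. The refiners may be expansive and may change across iterations. Each only needs to match the loss of one explicit, nearly nonexpansive map determined by the prior, so the result covers finite networks trained on finite data. The threshold 2 is sharp, as is its extension to $j+1$ for conditions on averages of $j$ images. When the forward operator is fixed, no conditioning assumption is needed and the refined images converge to the exact posterior mean.

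## 1 Introduction

An INN reconstructs an image by repeating two operations. A regression network, the refiner, removes artifacts, and an MBIR module restores consistency with the measurements. BCD-Net [2] and Momentum-Net [1] use a different refiner at each iteration and train these refiners in sequence. Each one learns to map the current reconstruction to the true image, with no regard for later iterations. This avoids backpropagation through the imaging physics. We study what this procedure achieves.

### 1.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|v\|_Q^2=\langle v,Qv\rangle$. Symmetric matrices are ordered by $\preceq$. A probability measure $\pi$ has mean $\bar\pi$ and total variance $\operatorname{Var}\pi=\int\|v-\bar\pi\|^2d\pi(v)$. Its relative entropy with respect to the prior $\mu$ is $\mathrm{KL}(\pi)$. Logarithms are natural and all maps are measurable.

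### 1.2 From iteration-wise regression to Bayes estimation

Consider the measurements and data-fit
$$y=Ax+\sigma g\in\mathbb R^m,\qquad f(u;y)=\tfrac12\|y-Au\|^2. \tag{1}$$
The image $x\in\mathbb R^N$ has law $\mu$, the noise is $g\sim\mathcal N(0,I)$, and $\sigma\ge0$. The operator $A$ is random, which models data-fits that vary across samples, e.g., through different sampling masks. The best estimator and its risk are
$$x^{\rm B}=\mathbb E[x\mid A,y],\qquad \operatorname{mmse}(\sigma)=\mathbb E\|x^{\rm B}-x\|^2 .$$

Let $x^{(i)}$ be the reconstruction produced with the first $i$ refiners. Greedy training chooses the next refiner $\mathcal R_i$ by approximately solving
$$\min_{\mathcal R}\ \mathbb E\|\mathcal R(x^{(i)})-x\|^2, \tag{P}$$
the population form of [1, (P2)]. A refiner sees a single image, and sees neither $A$ nor $y$. One regression therefore need not approach the Bayes risk. For example, let $x$ be uniform on $[1,2]$, let $A$ be uniform on $\{0.9,1\}$, and let $\sigma=0$. Then $\operatorname{mmse}(0)=0$, but $A^Ty$ does not determine $x$.

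### 1.3 Challenges in existing analyses: Convergence

Chun, Huang, Lim and Fessler [1] analyze Momentum-Net under two asymptotic conditions on the trained refiners and their trajectory. They expect trained refiners to settle because the information supplied by the data-fit saturates. They also observe slower settling when data-fits vary strongly across samples. The two conditions are examined empirically and are not derived from (P).

Other works obtain convergence by constraining the refiner [3], [4], [5]. Greedy training has guarantees in learning to optimize [6], [7], where the goal is to minimize a known cost function. An INN trained by (P) has no such cost function.

### 1.4 Challenges in existing analyses: Accuracy

Recovery guarantees for plug-and-play (PnP) methods [8], [9] bound the error by the noise norm plus terms describing the denoiser. The Bayes risk can be exponentially smaller than the noise energy, e.g., for a prior on well-separated images. Posterior sampling works for general priors [10], but it needs the operator-dependent posterior. Ideal end-to-end training gives $x^{\rm B}$ if the network is assumed able to represent it [11].

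The closest results concern unrolled approximate message passing (AMP). Layer-wise training was justified through state evolution in [12]. Karan, Shah, Chen and Eldar [13] prove that it matches Bayes AMP, and they also analyze the gradient descent used in training. Their theorem requires a product prior, i.i.d. Gaussian matrices, an Onsager correction and a limit of infinite dimension. To our knowledge, no earlier result compares a greedily trained INN with the Bayes risk for general priors and operators.

### 1.5 Contributions and organization of the paper

Suppose that all operators satisfy $\alpha\|v\|^2\le\|Av\|^2\le\|v\|^2$ on differences of images, with $\alpha>1/2$. Apart from a term proportional to the training error, Theorem 1 gives
$$\limsup_{k\to\infty}\frac1k\sum_{i<k}\mathbb E\|\mathcal R_i(x^{(i)})-x\|^2\le C^2\operatorname{mmse}(C\sigma),\qquad C=\frac1{1-\sqrt{1-\theta(2\alpha-1)}}.$$
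The number $\theta<1$ depends only on the MBIR module. It tends to 1 with the regularization strength for scalar or exact majorizers. The full statement is nonasymptotic, has a geometric rate, and also bounds the last iterate. Theorem 2 shows that the threshold on $\alpha$ cannot be lowered. Theorem 3 confirms the expectation of [1] for a fixed operator and identifies the limit as $x^{\rm B}$.

§2 describes the architecture and states these results. §3 treats training from finite data, and §4 discusses limitations. The proofs for §2 are in the appendices, whose numbers carry the prefix "A".

## 2 Greedily trained Momentum-Net: Where regression meets Bayes estimation

### 2.1 Architecture

Fix $\gamma>0$ and $\rho\in(0,1]$, and let $H=A^TA$. We study [1, Alg. 1] with feasible set $\mathbb R^N$ and a majorizer $M=M(A)$ that does not change across iterations. Starting from $x^{(-1)}=x^{(0)}$, it performs
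$$\begin{aligned}
&\text{refining:}&& \hat x^{(i)}=\mathcal R_i(x^{(i)}),\qquad z^{(i+1)}=(1-\rho)x^{(i)}+\rho\hat x^{(i)},\\
&\text{extrapolation:}&& \acute x^{(i+1)}=x^{(i)}+\beta_i(x^{(i)}-x^{(i-1)}),\\
&\text{MBIR:}&& x^{(i+1)}=\acute x^{(i+1)}-M^{-1}\big(\nabla f(\acute x^{(i+1)};y)+\gamma(\acute x^{(i+1)}-z^{(i+1)})\big).
\end{aligned}\tag{2}$$
The error at iteration $i$ is $\mathcal E_i=\mathbb E\|\hat x^{(i)}-x\|^2$. Throughout, we write
$$\lambda=\rho\gamma,\qquad B=H+\lambda I,\qquad T=\lambda B^{-1},\qquad K=M-H-\gamma I .$$
We set $p=2$ if $M$ commutes with $H$ almost surely, and $p=1$ otherwise.

### 2.2 Relations to previous works

**Example 1** (BCD-Net [2]). For $\rho=1$ and $M=H+\gamma I$, the iterate $x^{(i+1)}$ minimizes $f(u;y)+\frac\gamma2\|u-\hat x^{(i)}\|^2$. Here $p=2$.

**Example 2** (Noniterative MBIR modules [1]). A scaled identity majorizer has $p=2$. The diagonal majorizers of [1] are covered with $p=1$. Taking $\beta_i=0$ gives INNs of gradient descent type.

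**Example 3** (PnP). Taking the same refiner at every iteration gives a PnP method.

### 2.3 Convergence and accuracy analysis

#### 2.3.1 Preliminaries

Let the support $\Sigma$ of $\mu$ be compact. Let $\Sigma_j$ be the set of averages of $j$ points of $\Sigma$, with repetition allowed. Thus $\Sigma=\Sigma_1\subseteq\Sigma_j$.

**Definition 1** (Restricted conditioning). The operators are *$(j,\alpha,\omega)$-conditioned*, with $\alpha\in(0,1]$, if almost surely
$$\alpha\|v\|^2-\omega_A\le\|Av\|^2\le\|v\|^2+\omega_A,\qquad\forall v\in\Sigma_j-\Sigma_j, \tag{3}$$
where $\omega_A\ge0$ is a function of $A$ with mean $\omega$. We call $1/\alpha$ the restricted condition number.

The upper constant 1 is a normalization. For $k$-sparse images, a restricted isometry constant $\delta$ of order $2jk$ gives $\alpha=(1-\delta)/(1+\delta)$ and $\omega=0$ after rescaling. The slack $\omega_A$, in the spirit of [14], allows approximate structure and ensembles that are well conditioned only with high probability.

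**Definition 2** (Reference refiner). Let $\tau\ge0$ and $0\le c<\lambda$. For $u\in\mathbb R^N$, let $\pi_u$ minimize
$$\tau\,\mathrm{KL}(\pi)+\frac c2\operatorname{Var}\pi+\frac\lambda2\|\bar\pi-u\|^2 \tag{4}$$
over probability measures on $\Sigma$, with the first term omitted if $\tau=0$. The *reference refiner* is $\mathcal P(u)=\bar\pi_u$.

**Lemma 1.** *The map $\mathcal P$ is well defined and $\lambda/(\lambda-c)$-Lipschitz.*

*Proof.* See §A.1.

In the boundary case $c=\lambda$, with $\tau>0$, problem (4) gives the minimum mean squared error denoiser for Gaussian noise of variance $\tau/c$. Thus $\mathcal P$ is a shorter proximal step on the implicit regularizer of that denoiser [15]. The combination of entropy and variance penalties also appears in $Q$-aggregation [16].

#### 2.3.2 Assumptions

- *Assumption 1)* The variables $x,A,g$ are independent, and $\|x\|\le R$ almost surely. The initial point $x^{(0)}$ is a square-integrable function of $(A,y)$.
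- *Assumption 2)* For a constant $L\ge1$, almost surely $H+\gamma I\preceq M\preceq(L+\gamma)I$. Moreover $0\le\beta_0\le\beta_1\le\dots\le\bar\beta$, where $(3\bar\beta-1)L\le(1-\rho)\gamma$.
- *Assumption 3)* The operators are $(j,\alpha,\omega)$-conditioned with $\alpha>1/(j+1)$.

Assumption 2 allows $\bar\beta=1/3$ for every $\gamma$. When $(1-\rho)\gamma\ge2L$ it allows $\bar\beta=1$, and hence the full momentum rule of [1].

Let $t=\lambda/(\lambda+L)$. Put $\theta=t(1+t)/2$ if $p=2$ and $\theta=t/2$ if $p=1$. Define
$$\kappa=\theta\Big(\alpha-\frac{1-\alpha}j\Big)\in(0,1),\qquad r=1-\sqrt{1-\kappa},\qquad C=\frac1r,\qquad\eta=\kappa-r=r(1-r). \tag{5}$$
From now on, $\mathcal P$ has the parameters
$$\tau=\sigma^2/r,\qquad c=r+2\theta(1-\alpha)/j. \tag{6}$$
Since $r<\kappa$, we have $c<\theta\le\lambda/(\lambda+1)$. Hence $\mathcal P$ is $(1+1/\lambda)$-Lipschitz. It depends only on the prior and three scalars.

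- *Assumption 4)* For some $\varepsilon\ge0$ and all $i$,
$$\mathbb E\|\mathcal R_i(x^{(i)})-x\|^2\le\mathbb E\|\mathcal P(x^{(i)})-x\|^2+\varepsilon. \tag{7}$$

Assumption 4 concerns only the value of the regression loss. It holds with $\varepsilon=0$ whenever $\mathcal R_i$ solves (P) over a class containing $\mathcal P$. Training does not need to know $\mathcal P$, and $\mathcal R_i$ need not be close to $\mathcal P$ or even continuous.

#### 2.3.3 Main results

The first proposition is the statistical core of the paper. It holds for an arbitrary input $u$, so we never need to describe the distribution of the iterates.

**Proposition 1** (Comparison with the Bayes risk). *Under Assumptions 1–3, let $u$ be any square-integrable function of $(A,y)$. Let $S=S(A)$ be symmetric with $\|S\|\le1$. Then $z=\mathcal P(u)$ and $e=z-x$ satisfy*
$$\mathbb E\big[\lambda\langle u-z,e\rangle+\theta\|Ae\|^2-\sigma\langle Sg,Ae\rangle\big]\ge\eta\big(\mathbb E\|e\|^2-C^2\operatorname{mmse}(C\sigma)\big)-2C\omega. \tag{8}$$

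*Proof.* See §A.2.

The proof tests the optimality of $\pi_u$ against the true posterior. It bounds the fit to the noise by the Gibbs variational principle at the larger noise level $C\sigma$. The entropy and variance of $\pi_u$ cancel. What remains is a difference of two mutual informations, which the I-MMSE formula [17] converts into a Bayes risk. The use of two temperatures is related to localization in PAC-Bayesian analysis [18]. Condition (3) enters through Maurey's sampling argument [19].

The second proposition describes the extrapolation and MBIR modules. Given a square-integrable target $x^\circ$, put
$$e_i=\hat x^{(i)}-x^\circ,\qquad w_i=x^{(i)}-B^{-1}(A^Ty+\lambda x^\circ),\qquad s_i=T^{-p/2}w_i .$$
Given also $q\in[0,1)$ and $\Lambda\ge0$, put
$$a=\mathbb E\big\|x^{(0)}+\lambda^{-1}\nabla f(x^{(0)};y)-x^\circ\big\|^2,\qquad G=\frac{3(L+\gamma)}\lambda,\qquad\Delta_l=G\Big[3\Lambda+\Big(1+\frac{1-q}G\Big)^{-\lfloor l/2\rfloor}a\Big].$$

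**Proposition 2** (Error propagation). *Under Assumptions 1–2, suppose that*
$$\mathbb E\|e_i\|^2\le q\,\mathbb E\|s_i\|^2+(1-q)\Lambda,\qquad\forall i. \tag{9}$$
*Then for all $l\ge0$ and $k\ge1$, we have $\mathbb E\|s_l\|^2\le\Delta_l$ and*
$$\mathbb E\|e_l\|^2\le\Delta_l,\qquad\frac1k\sum_{i=l}^{l+k-1}\mathbb E\|e_i\|^2\le\Lambda+\frac{\Delta_l}{(1-q)k}. \tag{10}$$
*For BCD-Net, $\mathbb E\|e_l\|^2\le\Lambda+q^{l+1}a$.*

*Proof.* See §A.3. The energy used there is a matrix form of the one in [20].

Combining the two propositions gives the main theorem.

**Theorem 1** (Greedy training is nearly Bayes optimal). *Under Assumptions 1–4, let $x^\circ=x$ and*
$$q=\frac\lambda{\lambda+2\eta},\qquad\Lambda=C^2\operatorname{mmse}(C\sigma)+\frac{2C\omega}\eta+\frac\varepsilon{1-q}.$$
*Then for all $l\ge0$ and $k\ge1$, Momentum-Net satisfies*
$$\mathcal E_l\le\Delta_l,\qquad\frac1k\sum_{i=l}^{l+k-1}\mathcal E_i\le\Lambda+\frac{\Delta_l}{(1-q)k}.$$
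*BCD-Net satisfies $\mathcal E_l\le\Lambda+q^{l+1}a$.*

*Proof.* See §A.4.

The constants $C,\eta,q,G$ depend only on $j,\alpha,\rho,\gamma,L,p$. We always have $C\le2/\kappa$. If $p=2$, then $C\to1$ as $\alpha\to1$ and $\lambda/L\to\infty$. Since $\mathbb E\|\hat x^{(i)}-x^{\rm B}\|^2=\mathcal E_i-\operatorname{mmse}(\sigma)$, the theorem also bounds the distance to the posterior mean.

Beyond the threshold in Assumption 3, greedy training can stall even though the measurements determine the image.

**Theorem 2** (The threshold is sharp). *Let $j\ge1$ and $0<\alpha<1/(j+1)$. There are a dimension $N$, a finitely supported prior, and $(j,\alpha,0)$-conditioned operators with $\|A\|=1$ such that $\operatorname{mmse}(0)=\lim_{\sigma\to0}\operatorname{mmse}(\sigma)=0$ and the following holds. Take any $\gamma,\rho,\{\beta_i\}$, take $M=(1+\gamma)I$ or $M=H+\gamma I$, and let $x^{(0)}=A^Ty$.*

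1. *If $\sigma=0$ and each refiner solves (P) over all maps, then $\mathcal E_i\ge(N-1)/N^2$ for every $i$.*
2. *If each refiner solves (P) over all $\ell$-Lipschitz maps, for a fixed $\ell<\infty$, then $\liminf_{\sigma\to0}\mathcal E_i\ge(N-1)/N^2$ for every $i$.*

*Proof.* See §A.5.

For sparse images and $j=1$, Assumption 3 is the condition $\delta<1/3$ known from hard thresholding [21]. A trade-off between conditioning and the size of the model set is also known for thresholding [22]. Those results concern hand-designed refiners and do not compare with the Bayes risk.

This obstruction disappears when the operator does not vary. For deterministic $A$ and $\sigma>0$, let
$$\psi(h)=\sigma^2\log\int\exp\Big(\frac{\langle h,v\rangle-\frac12\|Av\|^2}{\sigma^2}\Big)d\mu(v),$$
and let $\mathcal P_A(u)$ be the solution $z$ of $z=\nabla\psi(Bu-\lambda z)$. This construction builds on the representation of $x^{\rm B}$ as a penalized least-squares estimate [23].

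**Theorem 3** (Whole sequence convergence to the posterior mean). *Let $A$ be any deterministic matrix, let $\sigma>0$ and $p=2$, and let Assumptions 1–2 hold. The map $\mathcal P_A$ is well defined and $(1+L/\lambda)$-Lipschitz. If (7) holds with $\mathcal P_A$ in place of $\mathcal P$, then the conclusions of Proposition 2 hold with*
$$x^\circ=x^{\rm B},\qquad q=\Big(1+\frac{\sigma^2}{\lambda R^2}\Big)^{-2},\qquad\Lambda=\frac\varepsilon{1-q}.$$
*If $\varepsilon=0$, then almost surely, and geometrically in mean square,*
$$\hat x^{(i)}\to x^{\rm B},\qquad x^{(i)}\to B^{-1}(A^Ty+\lambda x^{\rm B}),\qquad\mathcal R_i(x^{(i)})-\mathcal P_A(x^{(i)})\to0 .$$

*Proof.* See §A.6.

### 2.4 Benefits of greedy training

- *No constraint on the refiners.* Extra capacity cannot invalidate the guarantees as long as it does not increase the population loss.
- *Slight expansiveness is enough.* If a Lipschitz bound is imposed, then $1+1/\lambda$ suffices in Theorem 1 and $1+L/\lambda$ suffices in Theorem 3. This holds for every prior and noise level, although the posterior mean itself can have an arbitrarily large Lipschitz constant.
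- *One refiner serves all operators.* The choice $\mathcal R_i=\mathcal P$ satisfies (7). Applying Theorem 1 to deterministic $A$ shows that this one PnP method is nearly Bayes optimal for each individual matrix that meets Assumptions 2–3.

## 3 Training INNs from finite data

Let $\mathcal F$ be a finite class of maps from $\mathbb R^N$ into the ball of radius $R$. Networks of a given architecture with finite-precision weights and clipped outputs form such a class. At each iteration, choose $\mathcal R_i\in\mathcal F$ to minimize the empirical version of (P) on $n$ fresh samples.

**Corollary 1** (Finite networks and finite data). *Let Assumptions 1–3 hold. Suppose that at each iteration some $F\in\mathcal F$ has $\mathbb E\|F(x^{(i)})-\mathcal P(x^{(i)})\|\le\varepsilon_0$. With probability at least $1-\nu$ over the training data, the bounds of Theorem 1 hold for the first $N_{\rm iter}$ iterations, with*
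$$\varepsilon=4R\varepsilon_0+8R^2\sqrt{\frac{\log(2N_{\rm iter}|\mathcal F|/\nu)}{2n}} .$$

*Proof.* Condition on the earlier refiners. All losses lie in $[0,4R^2]$. By Hoeffding's inequality and a union bound, with probability at least $1-\nu/N_{\rm iter}$ the loss of $\mathcal R_i$ exceeds that of $F$ by at most the second term. The loss of $F$ exceeds that of $\mathcal P$ by $\mathbb E\langle F-\mathcal P,F+\mathcal P-2x\rangle\le4R\varepsilon_0$, with both maps evaluated at $x^{(i)}$. A union bound gives (7) for all $i<N_{\rm iter}$. The bounds for these iterations use (7) only at these iterations. ∎

The size of $\mathcal F$ need not grow with the number of iterations. Proposition 2 with $x^\circ=x$, $q=0$ and $\Lambda=4R^2$ bounds $\mathbb E\|x^{(i)}\|^2$ uniformly in $i$. Hence one network that approximates $\mathcal P$ on a large ball serves at every iteration.

## 4 Conclusions

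For BCD-Net and Momentum-Net, accurate regression at each iteration implies nearly Bayes optimal reconstruction. This holds in finite dimension, for every bounded prior, and up to a sharp threshold on the restricted conditioning of the operators.

Several questions remain open. When the operator varies, Theorem 1 controls the error but does not assert that the iterates have a limit. The analysis allows momentum but does not show that momentum improves the rate. It does not cover constrained MBIR modules or full momentum with small $\gamma$, both of which appear in the experiments of [1], and it assumes Gaussian noise. Finally, Corollary 1 assumes that the empirical loss is minimized, and the network size needed to approximate $\mathcal P$ depends on the prior.

# Appendices

## A.1 Proof of Lemma 1

The probability measures on $\Sigma$ form a weakly compact set. The objective (4) is lower semicontinuous and is finite at $\mu$. Hence a minimizer $\pi$ exists. Let $z=\bar\pi$.

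Let $\pi'$ be any other measure with finite objective. Evaluate (4) at $(1-h)\pi+h\pi'$, use the convexity of $\mathrm{KL}$, and let $h\downarrow0$. This gives
$$\lambda\langle u-z,z-\bar\pi'\rangle\ge\tau\big(\mathrm{KL}(\pi)-\mathrm{KL}(\pi')\big)+\frac c2\Big(\operatorname{Var}\pi-\int\|v-z\|^2d\pi'(v)\Big). \tag{A.1}$$

Now let $\pi'$ be a minimizer for $u'$, with mean $z'$. Add (A.1) to the same inequality with the roles exchanged. Since $\int\|v-z\|^2d\pi'=\operatorname{Var}\pi'+\|z-z'\|^2$, we obtain
$$\lambda\langle u-u',z-z'\rangle\ge(\lambda-c)\|z-z'\|^2 .$$
Taking $u=u'$ shows that the mean is unique. The Cauchy–Schwarz inequality gives the Lipschitz bound. ∎

## A.2 Proof of Proposition 1

Assume first that $\sigma>0$. Let $\sigma'=\sigma/r$, so that $\tau=\sigma\sigma'$. Write $\pi=\pi_u$. The first three steps give inequalities for each realization.

*Step 1: Comparison with the posterior.* Let $\pi^{\rm B}$ be the law of $x$ given $(A,y)$. Taking $\pi'=\pi^{\rm B}$ in (A.1) gives
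$$\lambda\langle u-z,z-x^{\rm B}\rangle\ge\tau\big(\mathrm{KL}(\pi)-\mathrm{KL}(\pi^{\rm B})\big)+\frac c2\Big(\operatorname{Var}\pi-\int\|v-z\|^2d\pi^{\rm B}(v)\Big). \tag{A.2}$$

*Step 2: Curvature of the data-fit.* The vector $e$ need not lie in $\Sigma_j-\Sigma_j$, so we approximate $z$ by sampling. Consider the quadratic form $\phi(v)=\|v\|^2-\|Av\|^2$. By (3),
$$-\omega_A\le\phi(v)\le(1-\alpha)\|v\|^2+\omega_A\qquad\text{on }\Sigma_j-\Sigma_j .$$
Let $X$ and $X'$ be independent averages of $j$ independent draws from $\pi$. Let $\mathbb E_\pi$ denote expectation over these draws only. Since $X$ has mean $z$,
$$\mathbb E_\pi\phi(X-x)=\phi(e)+\mathbb E_\pi\phi(X-z),\qquad\mathbb E_\pi\phi(X-X')=2\,\mathbb E_\pi\phi(X-z).$$
Both $X-x$ and $X-X'$ lie in $\Sigma_j-\Sigma_j$. Also $\mathbb E_\pi\|X-x\|^2=\|e\|^2+\operatorname{Var}\pi/j$. Therefore
$$\phi(e)=\mathbb E_\pi\phi(X-x)-\tfrac12\mathbb E_\pi\phi(X-X')\le(1-\alpha)\big(\|e\|^2+\operatorname{Var}\pi/j\big)+\tfrac32\omega_A .$$
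Equivalently,
$$\|Ae\|^2\ge\alpha\|e\|^2-\frac{1-\alpha}j\operatorname{Var}\pi-\frac32\omega_A. \tag{A.3}$$

*Step 3: Fit to the noise.* Let $g'$ be a standard Gaussian vector independent of $(x,A,g)$, and put $\tilde g=Sg+(I-S^2)^{1/2}g'$. Given $(x,A)$, the vector $\tilde g$ is standard Gaussian. Moreover $\mathbb E\langle\tilde g,Ae\rangle=\mathbb E\langle Sg,Ae\rangle$. Define
$$\Phi(v)=\frac{\langle\tilde g,A(v-x)\rangle}{\sigma'}-\frac{\|A(v-x)\|^2}{2\sigma'^2},\qquad\iota=-\log\int \exp(\Phi)\,d\mu .$$
The Gibbs variational principle gives $\int\Phi\,d\pi\le\mathrm{KL}(\pi)-\iota$. Multiply by $\tau=\sigma\sigma'$, and apply the upper bound in (3) to $v-x$. This yields
$$-\sigma\langle\tilde g,Ae\rangle\ge\tau\big(\iota-\mathrm{KL}(\pi)\big)-\frac r2\big(\|e\|^2+\operatorname{Var}\pi+\omega_A\big). \tag{A.4}$$

*Step 4: Cancellation.* Add (A.2), $\theta$ times (A.3), and (A.4). The terms in $\mathrm{KL}(\pi)$ cancel. The coefficient of $\operatorname{Var}\pi$ is $c/2-\theta(1-\alpha)/j-r/2$, which is zero by (6).

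We now take expectations. Since $u$ and $z$ are functions of $(A,y)$,
$$\mathbb E\langle u-z,z-x^{\rm B}\rangle=\mathbb E\langle u-z,e\rangle,\qquad\mathbb E\int\|v-z\|^2d\pi^{\rm B}(v)=\mathbb E\|e\|^2 .$$
Let $\mathcal I(\varsigma)$ be the mutual information between $x$ and $Ax+\varsigma g$ given $A$. Then $\mathbb E\,\mathrm{KL}(\pi^{\rm B})=\mathcal I(\sigma)$. For the observation $Ax+\sigma'\tilde g$, the likelihood ratio of $v$ to $x$ is $\exp\Phi(v)$. Hence $\iota$ is the information density of that observation, and $\mathbb E\iota=\mathcal I(\sigma')$.

The coefficient of $\mathbb E\|e\|^2$ is $\theta\alpha-c/2-r/2=\kappa-r=\eta$. Using $\theta\le1$, the left side of (8) is therefore at least
$$\eta\,\mathbb E\|e\|^2-\tau\big(\mathcal I(\sigma)-\mathcal I(\sigma')\big)-\frac{3+r}2\,\omega. \tag{A.5}$$

*Step 5: From information to risk.* Let $\mathcal D(\varsigma)=\mathbb E\|Ax-\mathbb E[Ax\mid A,Ax+\varsigma g]\|^2$. The vector I-MMSE formula [17, Thm. 2], applied given $A$, states that the derivative of $\mathcal I(\varsigma)$ with respect to $\varsigma^{-2}$ is $\mathcal D(\varsigma)/2$. The function $\mathcal D$ is nondecreasing, because noise can always be added to an observation. Thus
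$$\tau\big(\mathcal I(\sigma)-\mathcal I(\sigma')\big)\le\frac{\sigma\sigma'}2\big(\sigma^{-2}-\sigma'^{-2}\big)\mathcal D(\sigma')=\frac{1-r^2}{2r}\,\mathcal D(\sigma').$$
Let $x'$ and $x''$ be conditionally independent posterior draws at noise level $\sigma'$. By (3),
$$\mathcal D(\sigma')=\tfrac12\mathbb E\|A(x'-x'')\|^2\le\operatorname{mmse}(\sigma')+\omega/2 .$$
Insert these two bounds into (A.5). Inequality (8) follows from
$$\frac{1-r^2}{2r}=\eta\,\frac{1+r}{2r^2}\le\eta C^2,\qquad\frac{3+r}2+\frac{1-r^2}{4r}\le\frac2r .$$

If $\sigma=0$, omit all terms containing $\tau$. Steps 1 and 2 are unchanged, (A.4) is trivial, and Step 5 is not needed. ∎

## A.3 Proof of Proposition 2

Eliminating $z^{(i+1)}$ and $\acute x^{(i+1)}$ from (2) gives
$$M(w_{i+1}-w_i)=\beta_iK(w_i-w_{i-1})+B(Te_i-w_i). \tag{A.6}$$
For BCD-Net we have $M=B$ and $K=0$. Then $s_{i+1}=e_i$ and $\mathbb E\|s_0\|^2=a$, so the last claim follows by iterating (9).

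In general, put $(u_i,d_i)=(w_i,Te_i)$ if $p=1$, and $(u_i,d_i)=(T^{-1/2}w_i,T^{1/2}e_i)$ if $p=2$. Let $v_i=u_i-u_{i-1}$. When $p=2$, the matrix $T$ commutes with $M$, $K$ and $B$. In both cases, (A.6) and $0\prec T\preceq I$ give
$$h_i:=B(d_i-u_i)=Mv_{i+1}-\beta_iKv_i,$$
$$\|u_i\|_B^2=\lambda\|s_i\|^2,\qquad\|d_i\|_B^2\le\lambda\|e_i\|^2,\qquad\|u_i\|\le\|s_i\| .$$
Assumption 2 gives $0\preceq K\preceq LI$, and hence
$$M-B=K+(1-\rho)\gamma I\succeq3\bar\beta K. \tag{A.7}$$

*Step 1: An energy inequality.* Define
$$V_i=\|u_i\|_M^2-\beta_i\|u_{i-1}\|_K^2+2\beta_i\|v_i\|_K^2 .$$
We have $\|d_i\|_B^2-\|u_i\|_B^2=2\langle u_i,h_i\rangle+\|h_i\|_{B^{-1}}^2$. The two terms satisfy
$$\begin{aligned}
2\langle u_i,h_i\rangle&=\|u_{i+1}\|_M^2-\|u_i\|_M^2-\|v_{i+1}\|_M^2-\beta_i\big(\|u_i\|_K^2-\|u_{i-1}\|_K^2+\|v_i\|_K^2\big),\\
\|h_i\|_{B^{-1}}^2&\ge2\langle h_i,v_{i+1}\rangle-\|v_{i+1}\|_B^2\\
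&\ge2\|v_{i+1}\|_M^2-\beta_i\|v_i\|_K^2-\beta_i\|v_{i+1}\|_K^2-\|v_{i+1}\|_B^2 .
\end{aligned}$$
Their sum is at least
$$\|u_{i+1}\|_M^2-\beta_i\|u_i\|_K^2+\|v_{i+1}\|_{M-B-\beta_iK}^2-V_i .$$
By (A.7) and $\beta_i\le\beta_{i+1}\le\bar\beta$, this is at least $V_{i+1}-V_i$. Therefore
$$V_{i+1}-V_i\le\lambda\big(\|e_i\|^2-\|s_i\|^2\big). \tag{A.8}$$

*Step 2: Size of the energy.* The inequality $\|u_{i-1}\|_K^2\le2\|u_i\|_K^2+2\|v_i\|_K^2$ and (A.7) give $V_i\ge\|u_i\|_B^2$. Since $\bar\beta K\preceq M/3$, we also have $V_i\le3(\|u_i\|_M^2+\|u_{i-1}\|_M^2)$.

Put $W_i=\mathbb EV_i/\lambda$ and $b_i=\mathbb E\|s_i\|^2$. Note that $v_0=0$ and $b_0\le\mathbb E\|T^{-1}w_0\|^2=a$. Hence
$$b_i\le W_i\le G(b_i+b_{i-1}),\qquad W_0\le Ga. \tag{A.9}$$

*Step 3: Geometric decay.* Let $\delta=1-q$. By (A.8) and (9),
$$W_{i+1}\le W_i-\delta(b_i-\Lambda). \tag{A.10}$$
Apply (A.10) twice. Then use (A.9), $W_{i+1}\ge W_{i+2}-\delta\Lambda$ and $\delta\le G$. This gives
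$$W_{i+2}\le W_i-\frac\delta GW_{i+1}+2\delta\Lambda\le W_i-\frac\delta GW_{i+2}+3\delta\Lambda .$$
Thus $W_{i+2}-3G\Lambda\le(W_i-3G\Lambda)/(1+\delta/G)$. Both $W_0$ and $W_1$ are at most $Ga+\Lambda$. It follows that $b_l\le W_l\le\Delta_l$.

Summing (A.10) over $l\le i<l+k$ shows that the average of $b_i$ over this range is at most $\Lambda+\Delta_l/(\delta k)$. Inserting these bounds on $b_i$ into (9) proves (10). ∎

## A.4 Proof of Theorem 1

It suffices to verify (9) with $x^\circ=x$. Let $u=x^{(i)}$, $z=\mathcal P(u)$ and $e=z-x$. The input $u$ is square integrable by (7) and induction. With $S=\lambda(AA^T+\lambda I)^{-1}$, we have
$$u-x=w_i+\sigma B^{-1}A^Tg=T^{p/2}s_i+\frac\sigma\lambda A^TSg .$$
Taking the inner product with $e$ gives
$$\|e\|^2+\langle u-z,e\rangle-\frac\sigma\lambda\langle Sg,Ae\rangle=\langle T^{p/2}e,s_i\rangle\le\tfrac12\|s_i\|^2+\tfrac12\langle e,T^pe\rangle .$$

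We have $I-T=HB^{-1}\succeq(t/\lambda)H$ and $T\succeq tI$. These matrices commute, so $\frac12(I-T^p)\succeq(\theta/\lambda)H$ for both values of $p$. Consequently,
$$\|e\|^2+\frac2\lambda\big[\lambda\langle u-z,e\rangle+\theta\|Ae\|^2-\sigma\langle Sg,Ae\rangle\big]\le\|s_i\|^2 .$$
Take expectations and apply Proposition 1. Since $q=(1+2\eta/\lambda)^{-1}$, we obtain
$$\mathbb E\|\mathcal P(x^{(i)})-x\|^2\le q\,\mathbb E\|s_i\|^2+(1-q)\Big(C^2\operatorname{mmse}(C\sigma)+\frac{2C\omega}\eta\Big).$$
Assumption 4 now gives (9), and Proposition 2 completes the proof. ∎

## A.5 Proof of Theorem 2

*Construction.* Let $\zeta_1,\dots,\zeta_N$ be the orthogonal projections of the standard basis vectors onto the hyperplane $\mathbf 1^\perp\subset\mathbb R^N$. Each has squared norm $(N-1)/N$. Let $x$ be uniform on these points. Let $J$ be an independent uniform index, and set
$$A=I-\zeta_J\zeta_J^T/\|\zeta_J\|^2 .$$

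*Conditioning.* Let $v\in\Sigma_j-\Sigma_j$. The entries of $jv$ are integers that sum to zero. Let $d\le j$ be the absolute value of the $J$th entry. The squares of the other entries sum to at least $d$. Hence
$$\langle v,\zeta_J\rangle^2=\frac{d^2}{j^2}\le\frac d{d+1}\|v\|^2\le\frac j{j+1}\|v\|^2 .$$
It follows that
$$\Big(1-\frac N{N-1}\cdot\frac j{j+1}\Big)\|v\|^2\le\|Av\|^2\le\|v\|^2 .$$
The left constant tends to $1/(j+1)$, so it is at least $\alpha$ for large $N$. Each $A$ is then injective on the finite set $\Sigma$, which gives the claims about $\operatorname{mmse}$.

*Symmetry of the refiners.* For each permutation matrix $\Pi$, the map $(x,A,g)\mapsto(\Pi x,\Pi A\Pi^T,\Pi g)$ preserves the joint law. Suppose that the earlier refiners commute with permutations. Then the law of $(x,x^{(i)})$ is permutation invariant.

Average the maps $\Pi^T\mathcal R_i(\Pi\,\cdot)$ over all $\Pi$, and project the output onto $\mathbf 1^\perp$. The resulting map commutes with permutations and lies in the same class as $\mathcal R_i$. By convexity, and because $x\in\mathbf 1^\perp$, its loss is no larger. The class is convex and the loss is strictly convex in the output, so the two maps agree almost surely at $x^{(i)}$.

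By induction, we may therefore assume that every refiner commutes with permutations and takes values in $\mathbf 1^\perp$. This forces $\mathcal R_i(0)=0$.

*Stalling.* The event $x=\zeta_J$ has probability $1/N$, and on it $y=\sigma g$. If $\sigma=0$, all iterates vanish on this event. Thus $\mathcal E_i\ge(N-1)/N^2$, which is the first claim.

If the refiners are $\ell$-Lipschitz, induction in (2) gives $\|\hat x^{(i)}\|\le C_i\sigma\|g\|$ on the same event, with $C_i$ independent of $\sigma$. Fatou's lemma gives the second claim. ∎

## A.6 Proof of Theorem 3

The gradient $\nabla\psi(h)$ is the mean of an exponential tilt of $\mu$, and $\sigma^2\nabla^2\psi(h)$ is its covariance. Hence $\nabla\psi(A^Ty)=x^{\rm B}$ and $0\preceq\nabla^2\psi\preceq(R^2/\sigma^2)I$. The map $\nabla\psi$ takes values in the ball of radius $R$. Brouwer's theorem therefore gives a solution of $z=\nabla\psi(Bu-\lambda z)$.

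Let $z$ and $z'$ be solutions for $u$ and $u'$. The gradient of a smooth convex function is cocoercive, so
$$\big\langle z-z',B(u-u')-\lambda(z-z')\big\rangle\ge\frac{\sigma^2}{R^2}\|z-z'\|^2 .$$
This implies
$$\|z-z'\|\le\sqrt q\,\|T^{-1}(u-u')\|. \tag{A.11}$$
Thus $\mathcal P_A$ is well defined and $(1+L/\lambda)$-Lipschitz.

For $u'=B^{-1}(A^Ty+\lambda x^{\rm B})$, the solution is $z'=x^{\rm B}$. Taking $u=x^{(i)}$ in (A.11) gives
$$\|\mathcal P_A(x^{(i)})-x^{\rm B}\|^2\le q\|s_i\|^2 .$$
Every square-integrable function $z$ of $y$ satisfies $\mathbb E\|z-x\|^2=\mathbb E\|z-x^{\rm B}\|^2+\operatorname{mmse}(\sigma)$. So (7), with $\mathcal P_A$ in place of $\mathcal P$, yields $\mathbb E\|e_i\|^2\le q\,\mathbb E\|s_i\|^2+\varepsilon$. This is (9), and Proposition 2 applies.

If $\varepsilon=0$, then $\mathbb E\|e_i\|^2$ and $\mathbb E\|s_i\|^2$ decay geometrically. They are summable, so $e_i\to0$ and $s_i\to0$ almost surely. The three limits follow, because $\|w_i\|\le\|s_i\|$ and $\|\mathcal R_i(x^{(i)})-\mathcal P_A(x^{(i)})\|\le\|e_i\|+\|s_i\|$. ∎
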